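\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\sys}[2]{\ensuremath{#1\textup{-#2}}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\OP}{\mathsf{OP}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\sel}{\mathrm{sel}}

\title{A Short Proof of the Hierarchy Theorem for Small Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry rule lets a Resolution proof obtain the image of a derived clause under a symmetry in one step.
Gaevoy~\cite{Gae26} restricted the rule to $k$-symmetries, which move at most $k$ variables, and proved that both the global and the local systems form strict hierarchies as $k$ grows.
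His proof uses two dynamic-programming refutations and several transformations of the underlying formulas.

We prove a sharper hierarchy theorem by one elementary construction, in which each variable of the ordering principle is replaced by a three-variable gadget.
For every constant $k\ge2$, Resolution with global $k$-symmetries is exponentially separated from Resolution with local $(k-1)$-symmetries, and for even $k$ the short proofs need no complementation.
The same holds for $2\le k\le N^{1-\varepsilon}$, where $N$ is the number of variables and $\varepsilon>0$ is fixed.
This answers two questions of Gaevoy.
We also give short proofs of his separations from constant-depth Frege and between different types of symmetries, with the same or smaller constants.
\end{abstract}

\section{Introduction}

A Resolution proof may have to repeat one argument many times, with only the names of the variables changed.
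Krishnamurthy~\cite{Kri85} proposed a rule that replaces each repetition by a single step.
The renaming may be required to preserve the whole input formula (\emph{global} symmetries, SR-I), or only to send the input clauses used in the argument to input clauses (\emph{local} symmetries, SR-II).
In Szeider's \emph{dynamic} version SR-III~\cite{Sze05}, the argument may also start from derived clauses.
Allowing the renaming to negate variables, as Urquhart did~\cite{Urq99}, gives the systems SRC-I, SRC-II and SRC-III.

Gaevoy~\cite{Gae26} asked how the strength of these systems depends on the number of variables that a renaming moves.
We follow him in writing $k$-$\Pi$ for the system $\Pi$ in which this number is at most $k$.

\subsection{Previous work}

Exponential lower bounds for global and local symmetries of unrestricted size appear in~\cite{Urq99,AU00,Sze05}.
The main result of~\cite{Gae26} is that small symmetries form strict hierarchies, and it comes in three parts.
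A modified binary pigeonhole principle separates \sys{2k}{SR-I} from \sys{(2k-1)}{SRC-II} when $k$ is at least logarithmic.
Tseitin formulas on subdivided grids separate \sys{k}{SRC-I} from \sys{(k-1)}{SRC-I} for constant $k\ge3$.
Another modification of Tseitin formulas treats local symmetries of constant size, at the cost of a factor of $16$ or $24$ in $k$.

Two results about other proof systems are close in spirit to our argument.
Ben-Israel, Ben-Sasson and Karger~\cite{BBK10} found formulas that are hard for Resolution but become easy once symmetries of constant size are \emph{broken} by extra clauses.
Buss and Thapen~\cite{BT21} showed that propagation redundancy rules can undo the substitution of gadgets for variables.
Both methods add clauses that need only preserve satisfiability, which the symmetry rule does not allow.

\subsection{Our contribution}

We obtain all three parts of the hierarchy theorem from one statement.
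For all $k\ge2$ and $n\ge3$, we construct a formula that has a \sys{k}{SRC-I} refutation with $O(kn^3)$ steps but requires $(4/3)^{n/6}$ steps in \sys{(k-1)}{SRC-II} (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
For even $k$ the short refutation is in \sys{k}{SR-I}.
This is an exponential separation when $k$ is constant or at most $N^{1-\varepsilon}$, where $N$ is the number of variables (Corollary~\ref{cor:main}).
For larger $k=o(N)$ the two bounds still hold, although, as in~\cite{Gae26}, the upper bound is no longer polynomial in $n$ (Remark~\ref{rem:range}).

The theorem settles two problems from~\cite[Section~6]{Gae26}.
One more variable already strengthens local symmetries of sublogarithmic size, and $2$-symmetries are stronger than Resolution, even when they are global and positive.
We also recover the other separations of that paper; see Table~\ref{tab:results}.
Only the separation from constant-depth Frege relies on a lower bound that is not proved here.

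\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Hard for & Easy for, in~\cite{Gae26} & Easy for, here\\
\hline
\sys{(2k-1)}{SRC-II} & \sys{2k}{SR-I}, $k\ge\log N$ & \sys{2k}{SR-I}, $k\ge1$\\
\sys{(k-1)}{SRC-I} & \sys{k}{SRC-I}, $k\ge3$ & \sys{k}{SRC-I}, $k\ge2$\\
\sys{(k+1)}{SRC-II} & \sys{(24k+3)}{SRC-I}, \sys{(16k+3)}{SRC-II} & \sys{(k+2)}{SRC-I}\\
\hline
constant-depth Frege & \sys{3}{SRC-I}, \sys{O(\log N)}{SR-I} & \sys{3}{SRC-I}, \sys{6}{SR-I}\\
\hline
SRC-II & \sys{3}{SRC-III}, \sys{6}{SR-III} & \sys{2}{SR-III}\\
SRC-I & \sys{3}{SRC-II}, \sys{6}{SR-II} & \sys{2}{SR-II}\\
SR-I & \sys{3}{SRC-I} & \sys{3}{SRC-I}\\
SR-II & \sys{164}{SRC-I} & \sys{9}{SRC-I}\\
\hline
\end{tabular}
\caption{Exponential separations. The first three rows form the hierarchy theorem; there we take $k\le N^{1-\varepsilon}$.}
\label{tab:results}
\end{table}

\subsection{Our methods}

\subparagraph*{Upper bounds.}
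We start from a formula that is \emph{easy} for Resolution, so no new refutation has to be designed.
All its refutations contain a wide clause.
We make it hard by giving each literal two or three alternative encodings, since a wide clause then has exponentially many.
With the symmetry rule it is enough to keep one encoding of each clause and to re-encode the pivot just before resolving on it.

\subparagraph*{Separations.}
Two encodings of a literal differ on \emph{every} variable moved by the symmetry that exchanges them.
After adding dummy variables, as in~\cite{Gae26}, the symmetries we use move exactly $k$ variables, while any two non-unit clauses differ on at least $k$ variables.
No smaller symmetry, even a local one, can then map one such clause to another.
We therefore never have to classify the symmetries of the formula.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the proof systems.
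Section~\ref{sec:op} contains the whole proof of the hierarchy theorem.
Section~\ref{sec:tseitin} treats constant-depth Frege, and Section~\ref{sec:types} compares symmetries of different types.

\section{Preliminaries}\label{sec:prelim}

A \emph{clause} is a set of literals without a complementary pair, and a \emph{formula} is a set of clauses.
The resolution rule infers $A\lor B$ from $A\lor\ell$ and $B\lor\lnot\ell$.
Since $A\lor B$ is a clause, the \emph{pivot} $\ell$ is the only literal of the first premise whose negation lies in the second.

\begin{definition}
A \emph{symmetry} is a permutation $\phi$ of the literals that commutes with negation.
It \emph{moves} a variable $x$ if $\phi(x)\ne x$, and it is a \emph{$k$-symmetry} if it moves at most $k$ variables.
It is \emph{positive} if it sends variables to variables.
\end{definition}

\begin{definition}[\cite{Gae26}]
The system \sys{k}{SRC-III} extends Resolution by the following \emph{symmetry rule}.
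Suppose that a clause $A$ has been inferred from a set of clauses $J$, the \emph{justifying set}, and let $\phi$ be a $k$-symmetry.
If every clause of $\phi(J)$ is an input clause or has been derived, then $\phi(A)$ may be inferred from $\phi(J)$.

For an input formula $\Phi$, the local system \sys{k}{SRC-II} requires $J,\phi(J)\subseteq\Phi$, and the global system \sys{k}{SRC-I} requires $J=\phi(J)=\Phi$.
We write SR in place of SRC when all symmetries must be positive, and drop the prefix $k$ when their size is unrestricted.
\end{definition}

\begin{remark}\label{rem:unfold}
If $A$ has been inferred from $J$ in one of these systems, then $A$ has a Resolution derivation from $J$, possibly a much longer one.
This follows by induction, since $\phi$ maps a Resolution derivation of $A$ from $J$ to one of $\phi(A)$ from $\phi(J)$.
\end{remark}

\begin{definition}\label{def:sep}
We write $S_\Pi(\Phi)$ for the least number of steps in a $\Pi$-refutation of $\Phi$.
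A system $\Pi$ is \emph{exponentially separated} from $\Pi'$ if some formulas $\Phi_n$ satisfy $S_\Pi(\Phi_n)=n^{O(1)}$ and $S_{\Pi'}(\Phi_n)\ge2^{\Omega(n)}$.
For Frege systems we measure size instead of steps.
\end{definition}

\section{Lifted Ordering Principle}\label{sec:op}

In this section we prove the hierarchy theorem.
Our base formula says that a partial order on $[n]$, $n\ge3$, has no minimal element.

\begin{definition}
The $3$-CNF formula $\OP_n$ has variables $p_{ij}$ for distinct $i,j\in[n]$, read as ``$i$ is below $j$'', and $q_{ij}$ for $0\le i\le n$ and $j\in[n]$.
It contains the clauses $\lnot p_{ij}\lor\lnot p_{ji}$ and $\lnot p_{ij}\lor\lnot p_{jl}\lor p_{il}$ for distinct $i,j,l$.
For each $j$ it also contains the \emph{chain of $j$},
\[
\lnot q_{0j},\qquad q_{i-1,j}\lor p_{ij}\lor\lnot q_{ij}\quad(i\in[n]),\qquad q_{nj},
\]
with $p_{jj}$ omitted.
The chain can be satisfied by a choice of the $q_{ij}$ exactly when some $p_{ij}$ is true.
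\end{definition}

The next theorem is classical and does not involve symmetries.
We recall its proof for completeness.

\begin{theorem}[St{\aa}lmarck~\cite{Sta96}; Bonet and Galesi~\cite{BG01}]\label{thm:op}
$S_\Res(\OP_n)=O(n^3)$, and every Resolution refutation of $\OP_n$ contains a clause with at least $n/6$ literals.
\end{theorem}
\begin{proof}
Put $M_j^m=\bigvee_{i\le m,\,i\ne j}p_{ij}$.
The chain of $j$ yields $M_j^n$.
For $j<m$, resolving $M_m^m$ with $\lnot p_{jm}\lor\lnot p_{mj}$ and the clauses $\lnot p_{im}\lor\lnot p_{mj}\lor p_{ij}$ gives $\lnot p_{mj}\lor M_j^{m-1}$, and resolving this with $M_j^m$ gives $M_j^{m-1}$.
We reach the empty clause $M_1^1$ in $O(n^3)$ steps.

For the lower bound, let $\mu(C)$ be the set of $j$ such that some assignment falsifies $C$ and satisfies all of $\OP_n$ outside the chain of $j$.
Input clauses have $|\mu|\le1$, the empty clause has $\mu=[n]$, and the set of a resolvent lies in the union of the sets of its premises.
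So every refutation has a clause $C$ with $n/3\le|\mu(C)|\le2n/3$.
Say that $p_{ij}$ mentions $i$ and $j$, and $q_{ij}$ mentions $j$.
If $|C|<n/6$, there are $j\in\mu(C)$ and $l\notin\mu(C)$ that $C$ does not mention.
In an assignment witnessing $j\in\mu(C)$, move $l$ below all other elements and reset the $q_{ij}$ to satisfy the chain of $j$.
The clause $C$ stays false and only the chain of $l$ is violated, which contradicts $l\notin\mu(C)$.
\end{proof}

We now replace every variable $x$ of $\OP_n$ by its own \emph{block} of three variables $a,b,c$.
The literals $x$ and $\lnot x$ receive \emph{codes} $P_i(x)$ and $P_i(\lnot x)$ from one of the following two tables.
\[
\begin{array}{c|ccc}
\text{majority} & P_1 & P_2 & P_3\\ \hline
x & a\lor c & b\lor c & a\lor b\\
\lnot x & \lnot a\lor\lnot c & \lnot b\lor\lnot c & \lnot a\lor\lnot b
\end{array}
\qquad
\begin{array}{c|cc}
\text{selector} & P_1 & P_2\\ \hline
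x & a\lor c & b\lor\lnot c\\
\lnot x & \lnot a\lor c & \lnot b\lor\lnot c
\end{array}
\]
The two rows of each table are CNFs for a non-constant function and for its negation.
Any two columns are exchanged by a symmetry of the block that fixes the remaining column, if there is one.
We call this symmetry a \emph{switch}.
For majority it is a transposition of two variables; for the selector it swaps $a$ with $b$ and negates $c$.

\begin{definition}
A \emph{lift} of a clause is obtained by replacing each of its literals by one of its codes.
The formulas $\Psi_n^\maj$ and $\Psi_n^\sel$ consist of all lifts of all clauses of $\OP_n$ under the respective table.
We write $\Psi_n$ for either of them.
\end{definition}

The formula $\Psi_n$ has $O(n^3)$ clauses, each with two, four or six literals.

\begin{lemma}\label{lem:easy}
$\Psi_n$ has a refutation with $O(n^3)$ steps that uses only resolution and switches, the latter as global symmetries.
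\end{lemma}
\begin{proof}
A switch permutes the lifts of each clause, so it preserves $\Psi_n$.
Let $C^*$ be the lift of $C$ that uses $P_1$ throughout.
We derive $C^*$ for each line $C$ of the short refutation of $\OP_n$; for input clauses, $C^*\in\Psi_n$.

Suppose that $A\lor B$ is inferred from $A\lor x$ and $B\lor\lnot x$.
We already have $A^*\lor P_1(x)$ and $B^*\lor P_1(\lnot x)$.
Switches in the block of $x$ fix $A^*$ and $B^*$, so they give $A^*\lor P_i(x)$ and $B^*\lor P_i(\lnot x)$ for every $i$.
The codes of $x$ and $\lnot x$ together have a Resolution refutation of constant length, which necessarily uses both rows.
Carrying $A^*$ and $B^*$ through it gives $A^*\lor B^*$.
\end{proof}

Without symmetries $\Psi_n$ is hard, by the standard random restriction argument of Alekhnovich and Razborov (see~\cite{Ben09}, and~\cite{RFJNP24} for selector gadgets).

\begin{lemma}\label{lem:hard}
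$S_\Res(\Psi_n)\ge(4/3)^{n/6}$.
\end{lemma}
\begin{proof}
Independently for each $x$, substitute for its block $(a,b,c)$ a uniformly random triple from the list
\begin{align*}
&(x,0,1),\ (1,x,0),\ (0,1,x) &&\text{for majority,}\\
&(x,0,0),\ (x,1,0),\ (0,x,1),\ (1,x,1) &&\text{for the selector.}
\end{align*}
Every code of a literal $\ell$ becomes either true or $\ell$.
A refutation of $\Psi_n$ therefore restricts to a refutation of $\OP_n$, whose lines are subclauses of the restrictions of the lines not made true.
Each block retains one variable, so by Theorem~\ref{thm:op} there is always a line that meets at least $n/6$ blocks and is not made true.
But every literal is made true with probability at least $1/4$, and the blocks are independent.
Thus a given line has this property with probability at most $(3/4)^{n/6}$, and the union bound finishes the proof.
\end{proof}

It remains to adjust the size of the switches and to make smaller symmetries useless.

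\begin{definition}
Let $\Psi$ be a formula whose clauses have at least two literals, and choose a set of \emph{dummy literals} over distinct new variables.
A \emph{padding} of $\Psi$ replaces each $C\in\Psi$ by one or more \emph{main clauses} $C\lor Z$, where $Z$ is a possibly empty set of dummy literals, and adds the unit clause $\lnot z$ for each dummy literal $z$.
\end{definition}

\begin{definition}
For $k\ge2$, the formula $\Phi_{n,k}$ is the following padding of $\Psi_n^\maj$ if $k$ is even, and of $\Psi_n^\sel$ if $k$ is odd.
Take pairwise disjoint sets of dummy variables: a set $Z_{x,i}$ of size $t=\lfloor k/2\rfloor-1$ for each variable $x$ of $\OP_n$ and each column $i$, and a set $W_C$ of size $k$ for each $C\in\OP_n$.
To every lift of $C$ append $W_C$, and append $Z_{x,i}$ whenever the lift uses $P_i(x)$ or $P_i(\lnot x)$.
\end{definition}

This formula has $\Theta(kn^3)$ variables and $\Theta(kn^3)$ occurrences of literals.

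\begin{theorem}\label{thm:upper}
For all $k\ge2$ we have $S_{\sys{k}{SRC-I}}(\Phi_{n,k})=O(kn^3)$, with an absolute implied constant.
For even $k$ the same bound holds in \sys{k}{SR-I}.
\end{theorem}
\begin{proof}
Extend the switch of columns $i$ and $j$ in the block of $x$ by exchanging $Z_{x,i}$ with $Z_{x,j}$.
The result is a global symmetry of $\Phi_{n,k}$.
For even $k$ it is positive and moves $2+2t=k$ variables, and for odd $k$ it moves $3+2t=k$ variables.
Derive $\Psi_n$ by resolving with the unit clauses, and then follow Lemma~\ref{lem:easy} with the extended switches.
\end{proof}

The lower bound uses the following version of~\cite[Theorem~18]{Gae26}, from which we also take the observation about pivots.

\begin{lemma}\label{lem:rigid}
Let $\Phi$ be a padding of $\Psi$.
Suppose that in an \textup{SRC-II} refutation of $\Phi$, the symmetry of each step maps every main clause of its justifying set to itself.
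Then the refutation has at least $S_\Res(\Psi)$ steps.
\end{lemma}
\begin{proof}
Write $A^\circ$ for $A$ with all dummy variables deleted.
In a Resolution derivation from $\Phi$, the negation $\lnot z$ of a dummy literal occurs only as the input clause $\lnot z$, because resolving with that clause removes it.
By Remark~\ref{rem:unfold}, the only lines of the given refutation that contain such a literal are these \emph{dummy units}.

Consider a step with symmetry $\phi$ and justifying set $J$.
As $\phi(J)\subseteq\Phi$ and $\phi$ preserves length, $\phi$ sends dummy units in $J$ to dummy units.
We claim that
\begin{equation}\label{eq:core}
\phi(A)^\circ=A^\circ\quad\text{for every $A$ derivable from $J$ in Resolution.}
\end{equation}
This holds for $A\in J$.
Let $A$ be the resolvent of $B\ni\ell$ and $B'\ni\lnot\ell$, both satisfying~\eqref{eq:core}.
If one premise is a dummy unit $\lnot z\in J$, the step only deletes $z$ from the other premise and the dummy literal $\phi(z)$ from its image, so~\eqref{eq:core} persists.
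Otherwise the variable of $\ell$ is not dummy, and~\eqref{eq:core} gives $\ell\in\phi(B)$ and $\lnot\ell\in\phi(B')$.
Now $\phi(A)$ is a resolvent of $\phi(B)$ and $\phi(B')$, and pivots are unique, so its pivot is $\ell$ too.
Hence $\phi(A)^\circ=A^\circ$, proving the claim.

Discard the dummy units from the refutation and replace every other line $A$ by $A^\circ$.
Main clauses become clauses of $\Psi$, and resolution steps on variables of $\Psi$ remain valid.
A resolution step on a dummy variable now repeats an earlier line.
So does a symmetry step, by~\eqref{eq:core} and Remark~\ref{rem:unfold}.
What is left is a Resolution refutation of $\Psi$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k\ge2$ we have $S_{\sys{(k-1)}{SRC-II}}(\Phi_{n,k})\ge(4/3)^{n/6}$.
\end{theorem}
\begin{proof}
Say that two clauses \emph{differ} on a variable if one of its literals lies in exactly one of them.
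A symmetry that maps one clause to the other must move every such variable.

Main clauses that come from different clauses $C,D\in\OP_n$ differ on the $2k$ variables of $W_C\cup W_D$.
Distinct main clauses that come from the same clause use different columns $i\ne j$ for some $x$.
They differ on the $2t$ variables of $Z_{x,i}\cup Z_{x,j}$ and, by the tables, on two variables of the block if $k$ is even and on three if $k$ is odd.
This makes $k$ variables in both cases.
So a $(k-1)$-symmetry that maps a main clause into $\Phi_{n,k}$ maps it to itself.
Apply Lemmas~\ref{lem:rigid} and~\ref{lem:hard}.
\end{proof}

The two bounds together give the hierarchy theorem.

\begin{corollary}\label{cor:main}
Let $k\ge2$ be a constant, or a function of the number of variables $N$ with $2\le k(N)\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and all large $N$.
Then \sys{k}{SRC-I} is exponentially separated from \sys{(k-1)}{SRC-II}.
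If $k$ is even, so is \sys{k}{SR-I}.
\end{corollary}
\begin{proof}
For constant $k$ use $\Phi_{n,k}$.
Otherwise put $N=\lceil n^{4/\varepsilon}\rceil$.
For large $n$ the formula $\Phi_{n,k(N)}$ has fewer than $N$ variables.
Bring their number up to $N$ with dummy variables that occur only in their unit clauses; this affects neither proof.
\end{proof}

\begin{remark}\label{rem:range}
Corollary~20 of~\cite{Gae26} is stated for $\log N\le k=o(N)$.
It rests on an upper bound $O(kn^3)$ and a lower bound depending on $n$ alone, for formulas with $N=\Theta(kn)$; the condition $k=o(N)$ ensures that $n$ grows.
Theorems~\ref{thm:upper} and~\ref{thm:lower} cover every $k=o(N)$ in the same sense: they give $O(kn^3)$ against $2^{\Omega(n)}$, now with $n=\Theta((N/k)^{1/3})\to\infty$.
In both papers the upper bound is polynomial in $n$, as Definition~\ref{def:sep} requires, only when $k\le N^{1-\varepsilon}$ for some $\varepsilon>0$.
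\end{remark}

\section{Tseitin Formulas}\label{sec:tseitin}

For constant-depth Frege we keep the formulas of~\cite{Gae26} and simplify their refutation.
It maintains a single clause and removes one edge at a time by flipping a cycle through it.
Schweitzer and Seebach~\cite[Section~3]{SS21} use such an induction for Cai--F\"urer--Immerman formulas, with cycles of any length.
We order the edges so that triangles suffice.

\begin{definition}
The \emph{Tseitin formula} of a graph has a variable for each edge.
For each vertex $v$ it has the clauses that exclude, one by one, the assignments to the edges at $v$ violating $\sum_{e\ni v}e\equiv1\pmod2$.
For odd $n\ge3$, let $T_n$ be the Tseitin formula of the torus $\mathbb Z_n^2$, in which $(i,j)$ is joined to $(i,j+1)$ by a horizontal edge and to $(i+1,j)$ by a vertical edge.
Adding the diagonals from $(i,j)$ to $(i+1,j+1)$ gives $T'_n$.
\end{definition}

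\begin{theorem}[H{\aa}stad~\cite{Has20}]\label{thm:hastad}
For fixed $d$ and sufficiently large odd $n$, depth-$d$ Frege refutations of $T_n$ have size $\exp(\Omega(n^{1/(58(d+1))}))$.
\end{theorem}

\begin{theorem}\label{thm:tseitin}
$S_{\sys{3}{SRC-I}}(T'_n)=O(n^2)$.
\end{theorem}
\begin{proof}
Let $H$ consist of all horizontal edges and the vertical edges with $j=0$.
List the other edges as $e_1,\dots,e_m$, going from left to right between each pair of consecutive rows, so that diagonal and vertical edges alternate.
Each $e_r$ forms a triangle with a horizontal edge and the edge immediately to its left, which is in $H$ or earlier in the list.

Add up the vertex equations of $H$ one at a time, row by row and from left to right.
Every partial sum has at most four variables, two horizontal and two vertical, and the last one is $0\equiv1$.
Each addition thus takes $O(1)$ resolution steps, and the Tseitin formula of $H$ is refuted in $O(n^2)$ steps.
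That formula is $T'_n$ with all $e_r$ set to $0$, so the same steps derive from $T'_n$ a clause $A\subseteq\{e_1,\dots,e_m\}$.

While $A$ is nonempty, write $A=e_r\lor B$ with $r$ least.
Negating the three edges of the triangle of $e_r$ preserves every vertex equation, so it is a global $3$-symmetry.
It maps $A$ to $\lnot e_r\lor B$.
Resolve the two clauses and continue with $B$.
\end{proof}

\begin{corollary}
For every fixed $d$, both \sys{3}{SRC-I} and \sys{6}{SR-I} are exponentially separated from depth-$d$ Frege.
\end{corollary}
\begin{proof}
Setting the diagonals to $0$ turns $T'_n$ into $T_n$.
So Theorems~\ref{thm:hastad} and~\ref{thm:tseitin} give the first claim, after a polynomial change of the index $n$.

For the second we double the variables, as in~\cite[Theorem~36]{Gae26}.
Replace each literal $\lnot e$ of $T'_n$ by a new variable $\bar e$, and add the clauses $\lnot e\lor\lnot\bar e$.
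Resolving with these recovers $T'_n$, and hence the clause $A$.
Exchanging $e$ with $\bar e$ along a triangle is a positive global $6$-symmetry.
It maps $e_r\lor B$ to $\bar e_r\lor B$, and two resolution steps give $B$.
The lower bound persists: substituting $\lnot e$ for $\bar e$ gives back $T'_n$ and trivial tautologies, and raises the depth by at most a constant.
\end{proof}

\section{Separating Symmetries of Different Types}\label{sec:types}

The last four rows of Table~\ref{tab:results} come from other paddings of $\Psi_n$, all of polynomial size.
In each case we check the hypothesis of Lemma~\ref{lem:rigid}, and Lemma~\ref{lem:hard} then gives the lower bound.
Modifying a formula to destroy its symmetries is the method of~\cite{Urq99,AU00,Sze05}.
The two invariants we use, the length of a clause and its number of negative literals, are those of~\cite[Section~5]{Gae26}.

\begin{theorem}
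\sys{2}{SR-III} is exponentially separated from \textup{SRC-II}, and \sys{2}{SR-II} is exponentially separated from \textup{SRC-I}.
\end{theorem}
\begin{proof}
Let $\Psi=\Psi_n^\maj$, and let $\Phi$ be a padding of $\Psi$ whose main clauses have pairwise distinct lengths, all greater than six.
A symmetry that maps a main clause into $\Phi$ must fix it, so $\Phi$ is hard for SRC-II.
In \sys{2}{SR-III} we derive $\Psi$ and follow Lemma~\ref{lem:easy} with justifying set $\Psi$.

The formula $\Phi\cup\Psi$ is also a padding of $\Psi$, and Lemma~\ref{lem:easy} refutes it in \sys{2}{SR-II}.
A global symmetry permutes its unit clauses, and hence the dummy literals.
It fixes each main clause $C\lor Z$ of $\Phi$ because of its length, and therefore fixes each $C\in\Psi$ as well.
So $\Phi\cup\Psi$ is hard for SRC-I.
\end{proof}

\begin{theorem}
\sys{3}{SRC-I} is exponentially separated from \textup{SR-I}, and \sys{9}{SRC-I} is exponentially separated from \textup{SR-II}.
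\end{theorem}
\begin{proof}
Start from $\Psi_n^\sel$.
Append to all lifts of each $C\in\OP_n$ a set $W_C$ of dummy variables, with the sizes chosen so that the length of a main clause determines $C$.
Switches remain global symmetries, so the result is easy for \sys{3}{SRC-I}, as in Theorem~\ref{thm:upper}.
A positive global symmetry permutes the padded lifts of each $C$.
The variables occurring in them with both signs are exactly the variables $c$ in the blocks of $C$.
No two variables of $\OP_n$ occur in exactly the same clauses, so the symmetry fixes every $c$.
The signs of these variables determine a lift of $C$, so it fixes every main clause.

For the second claim, give each variable $x$ of $\OP_n$ two lists of dummy literals, $(u_1,u_2,u_3)$ for column~$1$ and $(\lnot v_1,\lnot v_2,\lnot v_3)$ for column~$2$.
Number the literals of each $C\in\OP_n$ by distinct $h\in\{0,1,2\}$.
When a lift encodes literal $h$ by $P_i$, append the first $2^h-1$ entries of the list that its variable has for column $i$.
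Then append sets $W_C$ so that length again determines $C$.
Each switch, extended by $u_s\leftrightarrow\lnot v_s$ for $s=1,2,3$, is a global $9$-symmetry, which gives the upper bound.
Changing the code of literal $h$ from $P_1$ to $P_2$ raises the number of negative literals by exactly $2^h$.
A main clause is therefore determined by its length and its number of negative literals, and positive symmetries preserve both.
\end{proof}

In particular, SRC-I is exponentially separated from SR-II, which is~\cite[Corollary~40]{Gae26}.

\section{Conclusion and Open Problems}

The hierarchies of small symmetries follow from the gap between length and width in Resolution.
Any family of polynomial-size $3$-CNF formulas that have polynomial refutations but require width $n^{\Omega(1)}$ could replace $\OP_n$ in the proof of Corollary~\ref{cor:main}.

For odd $k$ our switches negate a variable, and we do not know whether \sys{k}{SR-I} is separated from \sys{(k-1)}{SRC-II} for every odd $k\ge3$.
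We also leave open whether $2$-symmetries suffice for a separation from constant-depth Frege, and what the least $k$ is for which \sys{k}{SRC-I} is exponentially separated from SR-II.

\begin{thebibliography}{99}

\bibitem{AU00}
N.~H. Arai and A.~Urquhart.
Local symmetries in propositional logic.
In \emph{TABLEAUX 2000}, LNCS 1847, pages 40--51, 2000.

\bibitem{BBK10}
S.~Ben-Israel, E.~Ben-Sasson, and D.~Karger.
Breaking local symmetries can dramatically reduce the length of propositional refutations.
ECCC report TR10-068, 2010.

\bibitem{Ben09}
E.~Ben-Sasson.
Size-space tradeoffs for resolution.
\emph{SIAM Journal on Computing}, 38(6):2511--2525, 2009.

\bibitem{BG01}
M.~L. Bonet and N.~Galesi.
Optimality of size-width tradeoffs for resolution.
\emph{Computational Complexity}, 10(4):261--276, 2001.

\bibitem{BT21}
S.~Buss and N.~Thapen.
DRAT and propagation redundancy proofs without new variables.
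\emph{Logical Methods in Computer Science}, 17(2), 2021.

\bibitem{RFJNP24}
S.~F. de~Rezende, N.~Fleming, D.~A. Janett, J.~Nordstr\"om, and S.~Pang.
Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman.
arXiv:2411.14267, 2024.

\bibitem{Gae26}
N.~Gaevoy.
The power of small symmetries.
In \emph{MFCS 2026}, LIPIcs 386, article 97, 2026.
Numbering follows arXiv:2606.25895.

\bibitem{Has20}
J.~H{\aa}stad.
On small-depth Frege proofs for Tseitin for grids.
\emph{Journal of the ACM}, 68(1), 2020.

\bibitem{Kri85}
B.~Krishnamurthy.
Short proofs for tricky formulas.
\emph{Acta Informatica}, 22:253--275, 1985.

\bibitem{SS21}
P.~Schweitzer and C.~Seebach.
Resolution with symmetry rule applied to linear equations.
In \emph{STACS 2021}, article 58, 2021.
Numbering follows arXiv:2101.05142.

\bibitem{Sta96}
G.~St{\aa}lmarck.
Short resolution proofs for a sequence of tricky formulas.
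\emph{Acta Informatica}, 33:277--280, 1996.

\bibitem{Sze05}
S.~Szeider.
The complexity of resolution with generalized symmetry rules.
\emph{Theory of Computing Systems}, 38(2):171--188, 2005.

\bibitem{Urq99}
A.~Urquhart.
The symmetry rule in propositional logic.
\emph{Discrete Applied Mathematics}, 96--97:177--193, 1999.

\end{thebibliography}

\end{document}
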